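\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lip}{\mathrm{Lip}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{openproblem}{Open Problem}

\title{Bi-Lipschitz Extensions with at Most One Extra Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahabadi, Makarychev, Makarychev, and Razenshteyn proved that a map with distortion $D$ from a subset of $\R^n$ to $\R^m$ extends to all of $\R^n$ with distortion $3D$, if $n$ coordinates are added to the target. We show that when $m$ is large compared with $n$, at most one new coordinate is needed. Below, $C$ is an absolute constant.
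\begin{itemize}
\item If $m\ge Cn\log(2nD)$, then distortion $3D$ is attained in $\R^m$ itself.
\item If $m\ge Cn$, then for every $D$ there is an extension into $\R^{m+1}$ with distortion at most $Cn^{Cn/m}D$. The factor in front of $D$ is bounded by an absolute constant once $m\ge Cn\log(2n)$. Without the new coordinate, the optimal distortion grows as $D^{1+\Theta(n/m)}$.
\item If $m\le 2n$, then distortion linear in $D$ requires dimension at least $n+\lceil m/2\rceil$.
\end{itemize}
Thus, for $m\ge Cn$, the least dimension that admits linear distortion is exactly $m+1$, and the threshold $Cn$ is optimal up to the value of $C$.
\end{abstract}

\section{Introduction}
We study how many dimensions are needed to extend a bi-Lipschitz map between Euclidean spaces. By the Kirszbraun theorem~\cite{K34}, a Lipschitz map from a set $X\subset\R^n$ to $\R^m$ extends to $\R^n$ with the same target and the same Lipschitz constant. A bi-Lipschitz map may have no continuous injective extension at all. One remedy is to enlarge the target.

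\begin{definition}[Outer extension~\cite{MMMR18}]
For $m'\ge m$, regard $\R^m$ as the subspace $\R^m\times\{0\}$ of $\R^{m'}$. An \emph{outer extension} of $f:X\to\R^m$ is a map $F:\R^n\to\R^{m'}$ that agrees with $f$ on $X$. It is \emph{proper} if $m'=m$.
\end{definition}

\begin{theorem}[Mahabadi, Makarychev, Makarychev, and Razenshteyn~\cite{MMMR18}]\label{thm:mmmr}
If $X\subset\R^n$ and $f:X\to\R^m$ has distortion at most $D$, then $f$ has an outer extension into $\R^{n+m}$ with distortion at most $3D$.
\end{theorem}

The linear dependence on $D$ is clearly best possible. We ask about the other parameter.
\begin{quote}
How many of the $n$ new coordinates can be removed while the distortion stays linear in $D$?
\end{quote}

\subsection{Results}
\paragraph{Proper extensions.} If the target is large enough, all of them can be removed.

\begin{theorem}\label{thm:proper}
For every $\eps\in(0,1]$ there is a constant $C_\eps$ with the following property. Let $X\subset\R^n$, and let $f:X\to\R^m$ have distortion at most $D$. If $m\ge C_\eps\, n\log(2nD)$, then $f$ has a proper extension with distortion at most $(2+\eps)D$.
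\end{theorem}

In this range, Theorem~\ref{thm:mmmr} therefore holds with $m$ in place of $n+m$. We do not try to optimize the constant $2$. Our proof turns \emph{any} outer extension with distortion $K$ into a proper one with distortion close to $\sqrt{K^2+1}$ (Theorem~\ref{thm:transfer}).

\paragraph{One extra dimension.} Our main result places no restriction on $D$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $X\subset\R^n$, and let $f:X\to\R^m$ have distortion at most $D$. If $m\ge Cn$, then $f$ has
\begin{enumerate}[label=(\alph*)]
\item an outer extension into $\R^{m+1}$ with distortion at most $C\,n^{Cn/m}\,D$;
\item a proper extension with distortion at most $C\,(nD)^{Cn/m}\,D$.
\end{enumerate}
\end{theorem}

For $m\ge Cn\log(2n)$, part (a) gives distortion $O(D)$ with an absolute constant. The constant that comes out of our proof is much larger than $3$.

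\paragraph{Lower bounds.} Neither the last coordinate nor the assumption $m=\Omega(n)$ can be dropped from part (a).

\begin{theorem}\label{thm:lower}
Let $n,m\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For every $D\ge1$, some map from a finite subset of $\R^n$ to $\R^m$ has distortion at most $D$, while all its proper extensions have distortion at least $\frac1{48}D^{1+n/(n+m)}$.
\item Let $m\le 2n$. For every $A\ge1$, some injective map $f$ from a finite subset of $\R^n$ to $\R^m$ has the following property. If an outer extension of $f$ into $\R^{m'}$ has distortion at most $A$ times that of $f$, then $m'\ge n+\lceil m/2\rceil$.
\end{enumerate}
\end{theorem}

By part (a), the exponent $1+O(n/m)$ in Theorem~\ref{thm:main}(b) is optimal up to the implied constant. So is the condition on $m$ in Theorem~\ref{thm:proper} when $D\ge n$. Together, the theorems give the following.

\begin{corollary}
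Let $M(n,m)$ be the least $m'$ for which Theorem~\ref{thm:mmmr} holds with target $\R^{m'}$ and with some constant $A(n,m)$ in place of $3$. Then
\[
M(n,m)=m+1\quad\text{if } m\ge Cn,\qquad\qquad n+\lceil m/2\rceil\le M(n,m)\le n+m\quad\text{if } m\le 2n .
\]
\end{corollary}

We do not lower the dimension $n+m$ when $m<Cn$. For dimension-reducing maps ($m\le n$), the corollary shows that its excess over the trivial bound $n$ is within a factor of two of optimal.

\begin{openproblem}
Can the factor $n^{Cn/m}$ be removed from Theorem~\ref{thm:main}(a)? What is $M(n,n)$?
\end{openproblem}

\paragraph{Prior work.} Two other results are close to ours. Alestalo and V\"ais\"al\"a~\cite{AV97} proved a version of Theorem~\ref{thm:mmmr} with quadratic dependence on $D$. David and Semmes~\cite[Chapter 17]{DS91} proved that a proper bi-Lipschitz extension exists when $m\ge 2n+1$, with a distortion bound that depends on $D$ and on the dimensions. So the existence of extensions in our range is known. Our contribution is the bound on their distortion: to our knowledge, a bound linear in $D$ for arbitrary $X$ was not available below dimension $n+m$. Linear bounds are known for special sets, such as a line in the plane~\cite{Kov12}. Work following~\cite{MMMR18} includes terminal embeddings~\cite{NN19,CIR24}, which control only the pairs with a point in $X$, and extensions into trees and $\ell_1$~\cite{CFST26}.

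We borrow several ideas. Putting an extension in general position at the scale of the distance to $X$ goes back to~\cite{DS91}. The Lov\'asz Local Lemma was used to bound the dimension of embeddings in~\cite{GKL03,NN12}. Section~\ref{sec:proper} uses spirals as in Nash~\cite{N54}, and the chaining argument for random projections of manifolds~\cite{BW09,C08}. Section~\ref{sec:main} combines truncation with an uncertainty principle, as Lyubarskii and Vershynin~\cite{LV10} do, and its rounding step resembles quantization index modulation~\cite{CW01}. Theorem~\ref{thm:lower}(b) uses the classical deleted-product obstruction to approximating a map by embeddings (see, e.g.,~\cite{ARS02}).

\paragraph{Roadmap.} Section~\ref{sec:tools} collects tools for both upper bounds. Theorems~\ref{thm:proper}, \ref{thm:main}, and~\ref{thm:lower} are proved in Sections~\ref{sec:proper}, \ref{sec:main}, and~\ref{sec:lower}, which can be read independently of each other.

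\subsection{Preliminaries}
Norms of vectors are Euclidean, and norms of derivatives are operator norms. The \emph{distortion} of an injective map is $\|f\|_\lip\|f^{-1}\|_\lip$. The letters $C,c$ denote positive absolute constants that may change from line to line. When a pair $x,y$ is fixed, we write $\Delta u=u(x)-u(y)$ and $\Delta x=x-y$.

In the upper bounds we assume that $X$ is closed and nonempty, and put
\[
d(x)=\dist(x,X),\qquad \Omega=\R^n\setminus X .
\]
A continuous map on $\R^n$ is $L$-Lipschitz if it is $L$-Lipschitz on $X$ and its derivative has norm at most $L$ on $\Omega$. To see this, split a segment at its first and last points in $X$.

Let $\Gamma$ be a matrix with $k$ rows, countably many columns, and independent $N(0,1/k)$ entries. Let $a\in\R^k$, let $b\in\ell_2$ be finitely supported, and let $t>0$. The variable $\|a+\Gamma b\|$ has second moment $\|a\oplus b\|^2$ and is a $\|b\|/\sqrt k$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, each of the events
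\begin{equation}\label{eq:conc}
\|a+\Gamma b\|>(1+t)\|a\oplus b\|,\qquad \|a+\Gamma b\|<(1-t-k^{-1/2})\|a\oplus b\|
\end{equation}
has probability at most $e^{-kt^2/2}$. Bounding the Gaussian density by its maximum gives
\begin{equation}\label{eq:small}
\Pr[\|a+\Gamma b\|\le t]\le(2t)^k\qquad\text{if }\|b\|=1 .
\end{equation}

\section{Smoothing and local randomness}\label{sec:tools}
In this section, we construct a slowly varying unit vector $\phi(x)\in\ell_2$, each coordinate of which is nonzero only on a small part of $\Omega$. The random vectors $\Gamma\phi(x)$ at distant points are then independent.

\begin{lemma}\label{lem:smooth}
Let $u$ be an $L$-Lipschitz map from $\R^n$ to a Euclidean space, and let $0<\delta\le1/2$. There is a $(1+\delta)L$-Lipschitz map $\tilde u$, smooth on $\Omega$, with $\|\tilde u-u\|\le\delta Ld$ on $\R^n$ and $\|\nabla^2\tilde u\|\le Cn^2L/(\delta d)$ on $\Omega$.
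\end{lemma}
\begin{proof}
Let $\zeta$ be the convolution of three probability densities on the ball of radius $1/3$, two uniform and one smooth. Then $\int\|\nabla\zeta\|\le3n$ and $\int\|\nabla^2\zeta\|\le9n^2$. Write $\zeta_r(x)=r^{-n}\zeta(x/r)$. With $\delta'=c\delta/n$, put
\[
u_j=u*\zeta_{\delta'4^j},\qquad \theta_j=\mathbf 1_{\{d>2\cdot4^j\}}*\zeta_{4^j}\qquad(j\in\Z).
\]
Then $\theta_j=0$ where $d\le4^j$, and $\theta_j=1$ where $d>3\cdot4^j$. Let $\tilde u=u$ on $X$, and let $\tilde u=(1-\theta_j)u_{j-1}+\theta_ju_j$ on the open set $\{3\cdot4^{j-1}<d<4^{j+1}\}$. These formulas agree on overlaps. The claims follow from the product rule and the bounds
\[
\|u_j-u\|\le\delta'4^jL,\quad \|\nabla u_j\|\le L,\quad \|\nabla^2u_j\|\le\frac{3nL}{\delta'4^j},\quad \|\nabla^i\theta_j\|\le\Bigl(\frac{3n}{4^j}\Bigr)^i\quad(i=1,2).\qedhere
\]
\end{proof}

Let $\tilde d$ be given by the lemma for $u=d$ and $\delta=1/2$, so that $d/2\le\tilde d\le3d/2$. Fix a smooth function $\chi\ge0$ supported in $[0,2]$ with $\sum_{j\in\Z}\chi(s-j)^2=1$ for all $s$. We call $x,y\in\Omega$ \emph{$R$-close} if $\|x-y\|\le R\min(d(x),d(y))$.

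\begin{lemma}\label{lem:phi}
For every $\Lambda\ge2$ there is a smooth map $\phi$ from $\Omega$ to the unit sphere of $\ell_2$, with finitely many nonzero coordinates on each compact set, such that:
\begin{enumerate}[label=(\arabic*)]
\item if $x,y$ are $r$-close, then $\|\phi(x)-\phi(y)\|\le C(\log_\Lambda(1+r)+r/\Lambda)$;
\item $\|\nabla^2\phi\|\le Cn^2/d^2$;
\item if $\phi_i(x)\phi_i(y)\ne0$ for some $i$, then $x,y$ are $3\sqrt n\Lambda^3$-close.
\end{enumerate}
\end{lemma}
\begin{proof}
For $x\in\R^n$ let $\psi(x)=\bigl(\prod_{l=1}^n\chi(x_l-\nu_l)\bigr)_{\nu\in\Z^n}$. This is a tensor product of $n$ curves on the unit sphere. Hence $\|\psi\|=1$, and the partial derivatives of $\psi$ are mutually orthogonal. It follows that $\|\nabla\psi\|\le C$ and $\|\nabla^2\psi\|\le Cn$. Define
\[
\phi(x)=\bigoplus_{j\in\Z}\chi(\log_\Lambda\tilde d(x)-j)\,\psi(x/\Lambda^{j+3}).
\]
The $j$th block vanishes unless $\Lambda^j<\tilde d(x)<\Lambda^{j+2}$. This gives (3), and differentiation gives (2). For (1), first replace $x$ by $y$ inside $\psi$. This moves the vector by at most $C\|x-y\|/(\Lambda\tilde d(x))\le 2Cr/\Lambda$. Then replace $\tilde d(x)$ by $\tilde d(y)$; these numbers differ by a factor of at most $1+3r$.
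\end{proof}

For $0<\delta\le1/2$, a \emph{Whitney $\delta$-net} is a maximal set $Z\subset\Omega$ in which no two distinct points are $\delta$-close. Every point of $\Omega$ is $\delta$-close to a point of $Z$. Let $R\ge2$. The values of $d$ at $R$-close points differ by a factor of at most $1+R$. Therefore two points that are $R$-close to a third are $3R^2$-close to each other. Also, by comparing volumes, at most $(4R^2/\delta)^n$ points of $Z$ are $R$-close to any given point.

\begin{lemma}\label{lem:lll}
There is an absolute constant $C_0\ge1$ such that the following holds. Attach independent random variables to the coordinates $i$ of $\phi$. For each $z\in Z$, consider a bad event determined by the variables whose index satisfies $\phi_i(x)\ne0$ for some $x$ that is $R$-close to $z$. If each bad event has probability at most $(n\Lambda R/\delta)^{-C_0n}$, then any finitely many of them can be avoided simultaneously.
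\end{lemma}
\begin{proof}
If the events for $z$ and $z'$ share a variable, then $z,z'$ are $(n\Lambda R)^C$-close by Lemma~\ref{lem:phi}(3). So each event shares variables with at most $N=(n\Lambda R/\delta)^{Cn}$ others. By the Lov\'asz Local Lemma~\cite{EL75}, it suffices that each event has probability at most $1/(4N)$.
\end{proof}

\section{Proper extension}\label{sec:proper}
In this section, we prove Theorem~\ref{thm:proper}. It follows at once from Lemma~\ref{lem:two} and Theorem~\ref{thm:transfer}. The lemma is an implicit variant of the construction in~\cite{MMMR18}; it leaves room for the loss in the theorem.

\begin{lemma}\label{lem:two}
A map $f:X\to\R^m$ with distortion at most $D$ has an outer extension with distortion at most $\sqrt{4D^2-1}$.
\end{lemma}
\begin{proof}
Scale $f$ so that $\|f^{-1}\|_\lip=1$. Let $p$ and $g$ be Kirszbraun extensions of $f$ and $f^{-1}$, and put $\tau=1/(2D^2)$. Let $v(x)$ be the fixed point of the contraction $v\mapsto(1-\tau)x+\tau g(p(v))$. Set $P=p\circ v$, $u=g\circ P$, and $F(x)=P(x)\oplus\sqrt{1-\tau}\,(x-u(x))$. For $x\in X$ we have $v(x)=u(x)=x$, so $F$ extends $f$.

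Since $\Delta v=(1-\tau)\Delta x+\tau\Delta u$ and $\|\Delta u\|\le\|\Delta P\|\le D\|\Delta v\|$,
\[
(1-\tau)\|\Delta x-\Delta u\|^2=\tfrac{1-\tau}{\tau}\|\Delta x\|^2+\|\Delta u\|^2-2D^2\|\Delta v\|^2\le\tfrac{1-\tau}{\tau}\|\Delta x\|^2-\|\Delta P\|^2 .
\]
Thus $\|F\|_\lip^2\le\frac{1-\tau}\tau$. By Cauchy--Schwarz, $\|\Delta x\|^2\le(\|\Delta P\|+\|\Delta x-\Delta u\|)^2\le\frac{2-\tau}{1-\tau}\|\Delta F\|^2$. So the squared distortion is at most $(2-\tau)/\tau=4D^2-1$.
\end{proof}

\begin{theorem}\label{thm:transfer}
Suppose that $f:X\to\R^m$ has an outer extension with distortion at most $K$. If $m\ge C_\eps\, n\log(2nK)$, then $f$ has a proper extension with distortion at most $(1+\eps)\sqrt{K^2+1}$.
\end{theorem}

\noindent\textit{Overview.} We send the extra coordinates back into $\R^m$ by a Gaussian matrix. No single matrix preserves all directions, so we prepare the extension in two ways. We make it smooth, so that locally it has few secant directions. We also make distant regions use different extra coordinates, so that Lemma~\ref{lem:lll} applies.

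\begin{proof}
We assume that $\eps$ is small and prove the bound with $1+O(\eps)$. The letters $B,B_1$ denote quantities between $2$ and $(2nK)^{O_\eps(1)}$, and $B$ may change from line to line. Scale the given extension $E_0$ so that $\|\Delta x\|\le\|\Delta E_0\|\le K\|\Delta x\|$.

\medskip\noindent\textbf{Step 1: smoothing.} Let $\mu=c\eps/\sqrt n$. Identifying $\mathbb C$ with $\R^2$, put $\omega=0$ on $X$ and
\[
\omega(x)=\Bigl(\chi(\log_2\tilde d(x)-j)\;\mu2^j\exp\bigl(\mathrm i x_l/(\mu2^j)\bigr)\Bigr)_{j\in\Z,\ 1\le l\le n}\qquad(x\in\Omega).
\]
The part of $\nabla\omega$ that comes from differentiating the exponentials is a linear isometry. The other part has norm at most $C\mu\sqrt n\le\eps$. So $\omega$ is $(1+\eps)$-Lipschitz. Since $\|\nabla^2\omega\|\le B/d$, there is $B_1$ such that
\[
\|\Delta\omega\|\ge(1-2\eps)\|\Delta x\|\qquad\text{whenever }\|\Delta x\|\le\max(d(x),d(y))/B_1 .
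\]
Apply Lemma~\ref{lem:smooth} to $E_0$ with $\delta=\eps/(2KB_1)$. For all remaining pairs, $\|\Delta\tilde E_0-\Delta E_0\|\le\eps\|\Delta x\|$. Hence $E_1=\tilde E_0\oplus\omega$ satisfies
\[
(1-2\eps)\|\Delta x\|\le\|\Delta E_1\|\le(1+\eps)\sqrt{K^2+1}\,\|\Delta x\| .
\]
Write $E_1=a\oplus w$, where $a$ consists of the first $m$ coordinates. Then $a$ extends $f$, and $\|w\|\le2Kd$.

\medskip\noindent\textbf{Step 2: localization.} Let $R=K/\eps$ and $\Lambda=(2R)^{C/\eps}$. By Lemma~\ref{lem:phi}(1), $r$-close points satisfy $\|\Delta\phi\|\le\eps r$, and also $\|\Delta\phi\|\le\eps$ if $r\le R$. Let $b=w\otimes\phi$ on $\Omega$ and $b=0$ on $X$, and put $E=a\oplus b$.

If $x$ or $y$ lies in $X$, then $\|\Delta E\|=\|\Delta E_1\|$. Otherwise assume $d(x)\ge d(y)$, and let $r=\|\Delta x\|/d(y)$. From $\Delta b=\Delta w\otimes\phi(x)+w(y)\otimes\Delta\phi$ we get
\[
\bigl|\|\Delta E\|-\|\Delta E_1\|\bigr|\le2K\|\Delta x\|\,\|\Delta\phi\|/r .
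\]
The right side is always at most $2\eps K\|\Delta x\|$. It is at most $4\eps\|\Delta x\|$ if $r>R$. If $r\le R$, then
\[
\|\Delta b\|^2=\|\Delta w\|^2+\langle w(x),w(y)\rangle\|\Delta\phi\|^2\ge(1-\eps^2/4)\|\Delta w\|^2 .
\]
In all cases,
\begin{equation}\label{eq:E}
(1-O(\eps))\|\Delta x\|\le\|\Delta E\|\le(1+O(\eps))\sqrt{K^2+1}\,\|\Delta x\| .
\end{equation}
The product rule gives $\|\nabla^2E\|\le B/d$.

\medskip\noindent\textbf{Step 3: projection.} Let $\Gamma$ be a Gaussian matrix with $m$ rows and one column for each coordinate of $b$. We group its columns by the corresponding coordinate of $\phi$. Put $\Pi(a\oplus b)=a+\Gamma b$ and $F=\Pi\circ E$. Then $F:\R^n\to\R^m$ extends $f$.

Let $Z$ be a Whitney $\frac12$-net. For $z\in Z$, let $V_z$ be the compact set of points that are $3R^2$-close to $z$. Let $T_z$ consist of the vectors
\[
\frac{E(x)-E(y)}{\|x-y\|}\quad(x,y\in V_z,\ x\ne y),\qquad
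\frac{(a(x)-a(y))\oplus b(x)}{d(z)}\quad(x\in V_z,\ \|y-z\|\le2Rd(z)).
\]
The set $T_z$ lies in a finite-dimensional subspace. For each $t\in(0,1)$ it has a $t$-net of size at most $(B/t)^{4n}$. To see this, rescale so that $d(z)=1$. Then $x,y$ range over a ball of radius $B$, and $d\ge1/B$ on $V_z$. A vector of the second kind is an $O(K)$-Lipschitz function of $(x,y)$. A vector of the first kind is a $(B/t)$-Lipschitz function of $(x,y)$ on the set $\|x-y\|\ge t/B$. For the other pairs, it is within $t/4$ of $\nabla E(x)e$ for a unit vector $e$, and this is a $B$-Lipschitz function of $(x,e)$.

We claim that, with probability at least $1-e^{-c\eps^2m}$,
\begin{equation}\label{eq:T}
\bigl|\|\Pi v\|-\|v\|\bigr|\le\eps\|v\|+14\eps\qquad\text{for all }v\in T_z .
\end{equation}
For $j\ge0$, let $N_j$ be an $\eps2^{-j}$-net of $T_z$ as above. Since $m\ge C_\eps n\log(2nK)$, a union bound in \eqref{eq:conc} gives the following with the stated probability. The map $\Pi$ preserves norms on $N_0$ up to a factor $1\pm\eps$, and for every $j$ it expands each vector of $N_{j+1}-N_j$ by a factor of at most $j+2$. Given $v\in T_z$, let $v_j$ be a nearest point of $N_j$. Then $\|v-v_0\|\le\eps$ and $\|\Pi(v-v_0)\|\le\sum_{j\ge0}(j+2)\,2\eps2^{-j}=12\eps$. This proves \eqref{eq:T}.

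Fix a finite set $S\subset\Omega$. For each point of $S$, choose a point of $Z$ that is $\frac12$-close to it. By Lemma~\ref{lem:lll} (with $3R^2$ in place of $R$), some $\Gamma$ satisfies \eqref{eq:T} at all chosen points. Vectors of the second kind with $y=x$ show that $\|\Gamma b(x)\|=O(Kd(x))$ on $S$.

Now let $x\in S$ and $y\in S\cup X$ be distinct with $d(x)\ge d(y)$, and let $z$ be the point chosen for $x$.
\begin{itemize}
\item If $d(x)\le\|\Delta x\|/R$, then $b$ and $\Gamma b$ have norm $O(\eps)\|\Delta x\|$ at both points.
\item If $d(y)\le\|\Delta x\|/R<d(x)$, then the same holds at $y$. Moreover, $d(z)\le3\|\Delta x\|$ and $\|y-z\|\le2Rd(z)$. We apply \eqref{eq:T} to a vector of the second kind.
\item If $d(y)>\|\Delta x\|/R$, then $x,y\in V_z$. We apply \eqref{eq:T} to a vector of the first kind.
\end{itemize}
In each case, $\bigl|\|\Delta F\|-\|\Delta E\|\bigr|\le O(\eps)(\|\Delta E\|+\|\Delta x\|)$. So $F$ satisfies bounds of the form \eqref{eq:E} on $X\cup S$, uniformly in $S$. These are closed conditions, and they confine each value $F(x)$ to a fixed ball. By Tychonoff's theorem, some extension satisfies them on all of $\R^n$.
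\end{proof}

\section{Extension with one extra dimension}\label{sec:main}
In this section, we prove both parts of Theorem~\ref{thm:main}. Put $(k,D_*)=(m+1,1)$ for part (a) and $(k,D_*)=(m,D)$ for part (b). Scale $f$ so that $\|\Delta x\|\le\|\Delta f\|\le D\|\Delta x\|$ on $X$. Let $Y=f(X)\subset\R^k$, and let $g:\R^k\to\R^n$ be a $1$-Lipschitz extension of $f^{-1}$.

\medskip\noindent\textit{Overview.} For large $D$, about $D^n$ distant pieces of $\R^n$ may be mapped to the same region. A union bound cannot keep them apart without a loss that depends on $D$. Instead, we fix a Lipschitz \emph{decoder} $G:\R^k\to\R^n$ in advance, and look for a Lipschitz extension $F$ with $G(F(x))=x$. This identity bounds the contraction of all pairs at once.

The decoder adds to $g(q)$ a correction, which it reads from the offsets of the coordinates of $q$ in a grid. The mesh of the grid is proportional to $\dist(q,Y)$. We cannot write continuously into a coordinate that is crossing from one cell to the next. So we arrange that few coordinates are crossing at any $x$, and we store the correction redundantly. The extra dimension serves only to move away from $Y$.

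\subsection{The decoder}
The redundancy comes from the following standard fact (cf.~\cite{LV10}).

\begin{lemma}\label{lem:up}
There is an absolute constant $\gamma\in(0,1/20)$ such that, for $k\ge Cn$, some $k\times n$ matrix $A$ satisfies $A^TA=I$ and $\|A^Tv\|\le\|v\|/100$ for all $v\in\R^k$ with at most $13\gamma k$ nonzero coordinates.
\end{lemma}
\begin{proof}
Let $W$ be a standard Gaussian $k\times n$ matrix, and let $t=\sqrt k/1000$. Each of the following fails with probability at most $e^{-t^2/2}$~\cite[Theorem II.13]{DS01}: the least singular value of $W$ is at least $\sqrt k-\sqrt n-t$; a given submatrix with $\lfloor13\gamma k\rfloor$ rows has norm at most $\sqrt{13\gamma k}+\sqrt n+t$. For small $\gamma$ and large $C$, we can take a union bound over all these submatrices. Then $A=W(W^TW)^{-1/2}$ works.
\end{proof}

Below, $\eta$ is a parameter with $0<\eta\le\eta_0$, where the absolute constant $\eta_0$ is sufficiently small in terms of $\gamma$. We also assume $k\ge1/\gamma$.

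Tile the half-plane $\{(u,s):s>0\}$ by the squares $[l2^j,(l+1)2^j]\times[2^j,2^{j+1}]$, where $j,l\in\Z$. For a point $(u,s)$ in a square, let $o(u,s)$ be the first coordinate of the center of that square, and let $\beta(u,s)$ be the distance to its boundary. Both $|u-o|$ and $\beta$ are at most $s/2$. Write $\clip(z,r)=\max(-r,\min(z,r))$, and define
\[
\sigma(u,s)=\clip(u-o,\ \beta),\qquad e(u,s,z)=\clip(o+z-u,\ \eta^{-5}\beta).
\]
The function $\sigma$ reads the offset of $u$. Adding $e(u,s,z)$ to $u$ is an attempt to make this offset equal to $z$.

Both functions vanish on the sides of the squares, so they are well defined. We set them to $0$ for $s=0$. The value of $\clip$ changes by at most the larger of the changes in its arguments. Hence, on the closed half-plane, $\sigma$ is $1$-Lipschitz, and $e$ is $\eta^{-5}$-Lipschitz in $(u,s)$ and $1$-Lipschitz in $z$.

For $q\in\R^k$ and $1\le i\le k$, put
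\[
H(q)=\frac\gamma2\dist(q,Y),\qquad s_i(q)=\frac{2^{i/k}H(q)}{\sqrt k},\qquad \Sigma(q)=\bigl(\sigma(q_i,s_i(q))\bigr)_{i=1}^k .
\]
The factors $2^{i/k}$ make different coordinates change scale at different distances from $Y$. The map $q\mapsto(q_i,s_i(q))_{i=1}^k$ is $2$-Lipschitz, and so is $\Sigma$. The decoder is
\[
G(q)=g(q)+\eta^{-4}A^T\Sigma(q).
\]
It satisfies $\|G\|_\lip\le3\eta^{-4}$ and $G(f(x))=x$ for $x\in X$.

\subsection{General position}
\begin{lemma}\label{lem:generic}
Let $k\ge Cn$. For some $\eta$ with $c\,(nD_*)^{-Cn/k}\le\eta\le\eta_0$, there is a $D\eta^{-2}$-Lipschitz extension $y:\R^n\to\R^k$ of $f$ such that, for every $x\in\Omega$:
\begin{enumerate}[label=(\arabic*)]
\item $\dist(y(x),Y)\ge\eta Dd(x)$;
\item writing $s_i=s_i(y(x))$, for all but at most $2\gamma^3k$ indices $i$, the point $(y_i(x),s_i)$ is at distance at least $\eta^5s_i$ from the vertical sides of each square containing it.
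\end{enumerate}
\end{lemma}
\begin{proof}
Let $p$ be a Kirszbraun extension of $f$ into $\R^m$. In part (a), append to it the coordinate $2Dd(x)/\eta$. In both parts, $p:\R^n\to\R^k$ is a $(3D/\eta)$-Lipschitz extension of $f$. Take $\phi$ with $\Lambda=2$, and let $b=d\cdot\phi$ on $\Omega$ and $b=0$ on $X$. By Lemma~\ref{lem:phi}(1), $b$ is $C$-Lipschitz. Let $Z$ be a Whitney $\eta^6$-net and $\Gamma$ a Gaussian matrix with $k$ rows. Define
\[
y(z)=p(z)+D\,\Gamma b(z)\qquad(z\in X\cup Z).
\]
For $z\in Z$, the coordinates of $y(z)$ are independent Gaussians with standard deviation $\tau_z=Dd(z)/\sqrt k$. Let $h_z$ be the power of two in $(\eta^2\tau_z/2,\eta^2\tau_z]$. We require the following at $z$:
\begin{enumerate}[label=(\roman*)]
\item $\|\Gamma v\|\le\|v\|/\eta$ for $v=b(z)$, and for $v=b(z)-b(z')$ whenever $z'\in Z$ is $2$-close to $z$;
\item $\dist(y(z),Y)\ge2\eta Dd(z)$;
\item $\dist(y_i(z),h_z\Z)<\eta^3\tau_z$ for at most $\gamma^3k$ indices $i$.
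\end{enumerate}

\noindent\textbf{Probability of failure.} By \eqref{eq:conc}, condition (i) fails with probability at most $(16\eta^{-6})^n\eta^k$.

In part (a), condition (i) implies (ii), because the last coordinate of $y(z)$ is then at least $Dd(z)/\eta$. In part (b), let $x_0$ be a point of $X$ nearest to $z$. If (i) holds and (ii) fails, then $y(z)$ is within $2\eta Dd(z)$ of some $f(x_1)$, and
\[
\|x_1-x_0\|\le\|f(x_1)-f(x_0)\|\le3Dd(z)/\eta .
\]
The part of $X$ within this distance of $x_0$ has an $\eta d(z)$-net of size at most $(7D\eta^{-2})^n$. The point $y(z)$ is within $3\eta Dd(z)$ of the image of this net. By \eqref{eq:small}, this has probability at most $(7D\eta^{-2})^n(6\eta)^k$.

The density of $y_i(z)$ is unimodal and at most $1/\tau_z$. So its sum over any translate of $h_z\Z$ is at most $1/h_z+1/\tau_z$, and each index is counted in (iii) with probability at most $5\eta$. Hence (iii) fails with probability at most $2^k(5\eta)^{\gamma^3k}$.

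For $k\ge Cn$ and $\eta\le\eta_0$, the total is at most $D_*^n\eta^{c_1k}$, where $c_1=\gamma^3/2$. Assume $k\ge12C_0n/c_1$, and choose
\[
\eta=\eta_0\,(4nD_*)^{-2C_0n/(c_1k)} .
\]
Then $D_*^n\eta^{c_1k}\le(4n\eta^{-6})^{-C_0n}$. By Lemma~\ref{lem:lll} with $R=2$, we can satisfy (i)--(iii) on any finite set $Z'\subset Z$.

\medskip\noindent\textbf{From the net to $\R^n$.} Condition (i) makes $y$ a $D\eta^{-2}$-Lipschitz map on $X\cup Z'$. For $2$-close pairs, this follows from $\|b\|_\lip\le C$. For all other pairs, it follows from $d(z)+d(z')\le2\|z-z'\|$. The Lipschitz bound and conditions (ii) and (iii) are closed conditions on the values of $y$. By Tychonoff's theorem, some extension $y$ of $f$ satisfies them on all of $X\cup Z$. We extend it to $\R^n$ by the Kirszbraun theorem.

Let $x\in\Omega$ be $\eta^6$-close to $z\in Z$. Then $\|y(x)-y(z)\|\le\eta^4Dd(z)$, so (ii) gives (1). At most $4\eta^2k\le\gamma^3k$ coordinates of $y(x)-y(z)$ exceed $\eta^3\tau_z/2$ in absolute value. So $\dist(y_i(x),h_z\Z)\ge\eta^3\tau_z/2$ for all but $2\gamma^3k$ indices. Finally, $\eta Dd(x)\le\dist(y(x),Y)\le\eta^{-2}Dd(x)$ gives
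\[
2h_z\le s_i\le\tau_z/(2\eta^2).
\]
By the first inequality, the vertical sides of a square containing $(y_i(x),s_i)$ lie above points of $h_z\Z$. By the second, $\eta^3\tau_z/2\ge\eta^5s_i$. This proves (2).
\end{proof}

\subsection{Construction of the extension}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta$ and $y$ from Lemma~\ref{lem:generic}. For $x,\lambda\in\R^n$, define $q(x,\lambda)\in\R^k$ by
\[
q_i(x,\lambda)=y_i(x)+e\bigl(y_i(x),\,s_i(y(x)),\,(A\lambda)_i\bigr).
\]
This map is $1$-Lipschitz in $\lambda$ and $3D\eta^{-7}$-Lipschitz in $x$. It equals $f(x)$ for $x\in X$. We have $G(q(x,\lambda))=x$ exactly when $\lambda$ is a fixed point of
\[
T_x(\lambda)=A^T\bigl(A\lambda-\Sigma(q(x,\lambda))\bigr)+\eta^4\bigl(x-g(q(x,\lambda))\bigr).
\]
Put $\rho=\gamma^{3/2}$ and $\mathcal B_x=\{\lambda:\|\lambda\|\le\rho H(y(x))\}$.

\begin{claim}\label{clm:contract}
The map $T_x$ sends $\mathcal B_x$ into itself and is $\frac12$-Lipschitz on $\mathcal B_x$.
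\end{claim}
\begin{proof}
If $x\in X$, then $\mathcal B_x=\{0\}$ and $T_x(0)=0$. Let $x\in\Omega$. Abbreviate $y=y(x)$, $H=H(y)$, $t=H/\sqrt k$, $s_i=s_i(y)\in[t,2t]$, and $o_i=o(y_i,s_i)$. Let $\lambda\in\mathcal B_x$ and $q=q(x,\lambda)$. Since $|o_i-y_i|\le t$,
\begin{equation}\label{eq:move}
\|q-y\|\le H+\|\lambda\|\le2H,\qquad\text{and hence}\qquad|s_i(q)-s_i|\le\gamma s_i .
\end{equation}

We divide the indices into three types. An index $i$ has \emph{type 1} if $s_i$ is within $2\gamma s_i$ of a power of two. Then $\log_2s_i$ is within $4\gamma$ of an integer. The numbers $\log_2s_i$ are equally spaced modulo $1$, so at most $8\gamma k+1\le9\gamma k$ indices have type 1. Among the other indices, the exceptions in Lemma~\ref{lem:generic}(2) have \emph{type 2}; there are at most $2\gamma^3k$ of them. The remaining indices are \emph{regular}.

Suppose that $i$ is regular and $|(A\lambda)_i|\le\gamma t$. Then $\eta^{-5}\beta(y_i,s_i)\ge s_i$, so the clipping in $e$ has no effect, and $q_i=o_i+(A\lambda)_i$. The square containing $(y_i,s_i)$ has side length at least $s_i/2$. By \eqref{eq:move}, the point $(q_i,s_i(q))$ lies in the same square, at distance at least $\gamma s_i$ from its boundary. So the clipping in $\sigma$ has no effect either, and
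\begin{equation}\label{eq:read}
\Sigma(q)_i=(A\lambda)_i .
\end{equation}

At most $\rho^2k/\gamma^2=\gamma k$ indices have $|(A\lambda)_i|>\gamma t$. Consider the $3$-Lipschitz map $r(\lambda)=A\lambda-\Sigma(q(x,\lambda))$. For $\lambda,\lambda'\in\mathcal B_x$, equation \eqref{eq:read} shows that $r(\lambda)-r(\lambda')$ has at most $(9\gamma+2\gamma^3+2\gamma)k\le13\gamma k$ nonzero coordinates. By Lemma~\ref{lem:up},
\[
\|T_x(\lambda)-T_x(\lambda')\|\le\bigl(\tfrac3{100}+\eta^4\bigr)\|\lambda-\lambda'\|\le\tfrac12\|\lambda-\lambda'\| .
\]

It remains to show that $\|T_x(0)\|\le\rho H/2$. Let $q=q(x,0)$. The regular coordinates of $\Sigma(q)$ vanish by \eqref{eq:read}. By \eqref{eq:move} and $|\sigma|\le\beta$, a coordinate of type 1 has absolute value at most $3\gamma s_i\le6\gamma t$, and one of type 2 at most $2t$. Thus
\[
\|\Sigma(q)\|^2\le9\gamma k(6\gamma t)^2+2\gamma^3k(2t)^2=332\rho^2H^2 ,
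\]
and Lemma~\ref{lem:up} gives $\|A^T\Sigma(q)\|\le\rho H/4$. Let $x_0$ be a point of $X$ nearest to $x$. Lemma~\ref{lem:generic}(1) gives $Dd(x)\le2H/(\gamma\eta)$, so
\[
\|x-g(q)\|\le\|x-x_0\|+\|f(x_0)-q\|\le(1+D\eta^{-2})\,d(x)+2H\le\frac{6H}{\gamma\eta^3}.
\]
For small $\eta_0$, this gives $\eta^4\|x-g(q)\|\le\rho H/4$.
\end{proof}

Let $\lambda(x)$ be the unique fixed point of $T_x$ in $\mathcal B_x$, and define $F(x)=q(x,\lambda(x))$. Then $F:\R^n\to\R^k$ extends $f$, and $G(F(x))=x$. Hence $\|F^{-1}\|_\lip\le3\eta^{-4}$.

For fixed $\lambda$, the map $x\mapsto T_x(\lambda)$ is $10D\eta^{-7}$-Lipschitz. Take two points $x,x'$, labeled so that $\mathcal B_{x'}\subset\mathcal B_x$. By Claim~\ref{clm:contract},
\[
\|\lambda(x)-\lambda(x')\|\le\tfrac12\|\lambda(x)-\lambda(x')\|+\|T_x(\lambda(x'))-T_{x'}(\lambda(x'))\| .
\]
So $\|\lambda\|_\lip\le20D\eta^{-7}$ and $\|F\|_\lip\le23D\eta^{-7}$. The distortion of $F$ is at most
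\[
69\,\eta^{-11}D\le C(nD_*)^{Cn/m}D .\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}
\subsection{One extra dimension is necessary}
We surround one image point by a fine net on a sphere. The image of a short segment must then pass close to the net.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Put $L=D/4$ and $\delta=3L^{-n/(n+m)}$. Since $L/\delta\ge\frac1{48}D^{1+n/(n+m)}$, it suffices to force distortion $L/\delta$. If $\delta\ge1$, any map with distortion exactly $D$ does so. Assume $\delta<1$, so that $L>3$.

Let $N$ be a maximal $\delta$-separated subset of the unit sphere of $\R^m$. Then $|N|\le(3/\delta)^m\le(\delta L/2)^n$. By comparing volumes, the ball of radius $\delta/2$ around $-e_1\in\R^n$ contains a $(1/L)$-separated set $N'$ with $|N'|=|N|$. Let $f$ map $N'$ bijectively onto $N$, and let $f(0)=0$ and $f(e_1/L)=2e_1$. The ratio $\|\Delta f\|/\|\Delta x\|$ lies in $[1,2L]$ for pairs in $N'$. It equals $2L$ for the pair $0,e_1/L$, and it lies in $[1/2,6]$ for all other pairs. So $f$ has distortion at most $4L=D$.

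Let $F$ be a proper bi-Lipschitz extension. Some point $x$ of the segment $[0,e_1/L]$ has $\|F(x)\|=1$. Then $\|F(x)-F(x')\|\le\delta$ for some $x'\in N'$, while $\|x-x'\|\ge1/2$. Hence $\|F^{-1}\|_\lip\ge1/(2\delta)$. Since $\|F\|_\lip\ge2L$, the distortion is at least $L/\delta$.
\end{proof}

\subsection{Targets of small dimension}
We first construct a quadratic map that cannot be approximated by injective maps in low dimension. Then we restrict it to a fine net.

\begin{lemma}\label{lem:bu}
Let $1\le r\le n$. There are a closed ball $Q\subset\R^n$, a Lipschitz map $P:Q\to\R^{2r-1}$, and $\delta>0$ with the following property. If $m'\ge 2r-1$ and $F:Q\to\R^{m'}$ is continuous and injective with $\|F-P\|\le\delta$ on $Q$, then $m'\ge n+r$.
\end{lemma}
\begin{proof}
Let $\ell=n-r+1$. Write $\R^n=\R^\ell\oplus\R^{r-1}$, and number coordinates from $0$. Define a symmetric bilinear map $J:\R^n\times\R^n\to\R^r$ and the map $P$ by
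\[
J(x,y)_j=\sum_{i+i'=\ell-1+j}x_iy_{i'}\quad(0\le j<r),\qquad P(x)=(x_\ell,\dots,x_{n-1})\oplus J(x,x).
\]
For $u\in\R^\ell$ and $t\in\R^r$, define $w(u,t)\in\R^n$ by $\langle w(u,t),y\rangle=\langle J(u\oplus0,y),t\rangle$ for all $y$. Its coordinates are the coefficients of the polynomial $\bigl(\sum_iu_{\ell-1-i}\xi^i\bigr)\bigl(\sum_jt_j\xi^j\bigr)$, which has degree at most $n-1$. A product of nonzero polynomials is nonzero. So $\|w(u,t)\|\ge\kappa\|u\|\|t\|$ for some $\kappa>0$.

For a unit vector $u\in\R^\ell$ and $s=v\oplus t\in\R^{r-1}\oplus\R^r$, let $x_\pm=w(u,t)\pm(u\oplus v)$. These two points are distinct, and replacing $(u,s)$ by $(-u,-s)$ exchanges them. We have $P(x_+)-P(x_-)=2v\oplus4J(u\oplus v,w(u,t))$. Therefore, uniformly in $u$,
\[
\langle P(x_+)-P(x_-),s\rangle=2\|v\|^2+4\|w(u,t)\|^2+O_{n}(\|s\|^3).
\]
Fix $s_0>0$ so small that this is positive whenever $\|s\|=s_0$. Let $Q$ contain all the points $x_\pm$ with $\|s\|\le s_0$.

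Given $F$, put $\Psi(u,s)=F(x_+)-F(x_-)$ for $\|u\|=1$ and $\|s\|\le s_0$. This map is continuous, odd, and nowhere zero. If $\delta$ is small enough, then $\langle\Psi(u,s),s\rangle>0$ whenever $\|s\|=s_0$. For such $s$ and $0\le\theta\le1$, define
\[
\Psi(\theta u,s)=\theta\,\Psi(u,s)+(1-\theta)s .
\]
This vector is nonzero, because its inner product with $s$ is positive. Now $\Psi$ is a continuous odd map without zeros on the boundary of a product of two balls of total dimension $\ell+2r-1=n+r$. The Borsuk--Ulam theorem gives $m'\ge n+r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Apply Lemma~\ref{lem:bu} with $r=\lceil m/2\rceil$; note that $r\le n$ and $2r-1\le m$. Let $X$ be a maximal $\mu$-separated subset of $Q$. Let $f:X\to\R^m$ be any injective map with $\|f-P\|\le\mu$ on $X$. Then $\|f\|_\lip\le L$, where $L=\|P\|_\lip+2$.

Suppose that the distortion of an outer extension $F$ is at most $A$ times that of $f$. Since $\|F^{-1}\|_\lip\ge\|f^{-1}\|_\lip$, we get $\|F\|_\lip\le AL$. Hence $\|F-P\|\le(AL+L+1)\mu$ on $Q$. For small enough $\mu$ this is at most $\delta$, and so $m'\ge n+r$.
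\end{proof}

\end{document}
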